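# RidgeSweep: Optimal Polynomial-Time Block-Scaled Quantization via Integer Water-Filling

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-scaled formats such as NVFP4 store each group of 16 weights as short floating-point numbers times a shared scale. Scale search usually stays in a small window around the AbsMax value, which is justified for a loss that ignores correlations between channels. We determine what scale selection can achieve in polynomial time for the full loss of a randomly rotated layer.

With $d$ weights of $p$ mantissa bits, the answer is *integer water-filling*: each eigendirection of the Hessian receives a whole number of $p$-bit words. Our algorithm, RidgeSweep, attains this loss. Under the Learning with Errors assumption, no polynomial-time algorithm does better. For piecewise constant spectra the bounds agree up to polynomial factors in $d$, so they give the exact error exponent when $p\gg\log d$. Exhaustive search attains ordinary water-filling, which can be exponentially smaller in $p$.

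We also determine the sweep range for FP4 elements. If the eigenvalues decay as $i^{-\beta}$ and scales may fall $w$ binades below the weight magnitude, the best polynomial-time loss is $d^{1-\beta}+4^{-w}/d$, up to $d^{o(1)}$. The sweep therefore needs a depth that grows with $\log d$ when $\beta>2$.

## 1 Introduction

Post-training quantization replaces each weight column $x\in\mathbb R^d$ of a linear layer by a vector $q$ in a hardware format. The usual measure of quality is the layer loss $(x-q)^TH(x-q)$, where the Hessian $H$ is the Gram matrix of the layer inputs. In NVFP4, the encoder chooses an FP4 value for every weight and an FP8 scale for every 16 weights.

Lin and Wan (2026) regard direct optimization of this loss as impractical, and keep only the diagonal of $H$. The blocks then decouple. For unweighted error they prove that an optimal scale lies among eleven bit patterns around AbsMax. For weighted error they prove the upper end of this window and choose the lower end empirically. This leaves open how small the full loss can be made, and which scales are needed to get there.

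Under the full loss, a block can be used to cancel errors made by other blocks. Its scale should then follow the size of those errors, which may be far below AbsMax. Running time also matters: we show that with unlimited time, one common scale already reaches the information-theoretic exponent. Table 1 illustrates both effects.

| Encoder | Optimal layer loss |
|---|---|
| Polynomial time, window around AbsMax | $4^{-p}$ |
| Polynomial time, scales down to $2^{-w}$ | $4^{-\min(p+w,\ p\lfloor\kappa\rfloor)}$ |
| Unlimited time, any $w\ge0$ | $4^{-p\kappa}$ |

*Table 1: Theorem 5.1 for a random projection Hessian of rank $d/\kappa$, with $\kappa\ge1$ rational. Entries hold up to $2^{o(p)}$ when $\log d\ll p\le\log^2d$. The first two lower bounds assume Learning with Errors (LWE).*

We make three contributions:

- We prove that integer water-filling is the limit of polynomial-time block-scaled quantization at high precision (Theorem 5.1). The lower bound covers every efficient way of choosing scales and rounding.
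- We give RidgeSweep, which attains this limit at the asymptotic cost of GPTQ. It has a deterministic guarantee for every Hessian, including on the exact NVFP4 format.
- For FP4 elements, we prove a water-filling bound with a dimension-free constant for every spectrum (Theorem 5.2), and we find the necessary and sufficient sweep depth for power laws (Theorem 5.3).

## 2 Related Work

**Scale selection.** Four Over Six (Cook et al., 2025), ScaleSearch (Gupta et al., 2026), ScaleSweep (Lin and Wan, 2026) and H-Scale (Yu et al., 2026) minimize losses that separate over blocks. Schur Replay (Ding et al., 2026) and SoScale (Zhao et al., 2026) interleave scale search with the error feedback of GPTQ (Frantar et al., 2023). RidgeSweep shares this interleaving. The guarantee for Schur Replay compares candidates within one block. OSFP4 (Ben David et al., 2026) optimizes scales and smoothing under an independent-noise model. We know of no earlier matching bounds on the layer loss attainable by efficient scale selection.

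**Error feedback and water-filling.** GPTQ is Babai's nearest-plane algorithm (Chen et al., 2025). Its guarantees use an unbounded grid or enough extra range to control clipping (Chee et al., 2023; Zhang et al., 2025). Keung et al. (2026) discuss why fixed-noise analyses do not carry over to finite grids. WaterSIC approaches water-filling with entropy coding (Lifar et al., 2026), and Li (2026) studies the rate gap of rotated, entropy-coded GPTQ. Zhang and Saab (2026) add a low-rank term. Harbuzova et al. (2026) prove that a near-optimal universal codebook exists. Here the format and its word length are fixed.

Two older ideas enter our upper bounds. Quantizing residuals at decreasing scales goes back to Juang and Gray (1982). Treating relative quantization error as a bounded gain is the sector-bound method of Fu and Xie (2005).

**Computational lower bounds.** Exact rounding is NP-hard in the worst case; see, for example, Sao et al. (2026). Closer to our setting, Vafa and Vaikuntanathan (2025) and Bogdanov et al. (2025) derive from lattice assumptions the hardness of finding integer vectors that a Gaussian matrix strongly contracts. Our bound on sweep depth is of this single-grid type.

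We adapt the lossy-matrix argument of Goldwasser et al. (2010) and the Gaussian lifting behind continuous LWE (Bruna et al., 2021; Gupte et al., 2022). The new step handles an encoder that chooses its exponents after seeing the instance. That step produces the integer allocation.

## 3 Preliminary

### 3.1 Notation

Let $d=16B$. The $d\times16$ matrix $E_k$ selects block $k$, and $z_{(k)}=E_k^Tz$. Norms are Euclidean or spectral, and $\log$ has base two. The Hessian $H\ne0$ has eigenvalues $h_1\ge\dots\ge h_d\ge0$, and

$$\mathcal L(q)=(x-q)^TH(x-q).$$

"With high probability" means with probability $1-o(1)$ as $d\to\infty$.

### 3.2 Block-Scaled Quantization

Elements have two exponent bits and $p\ge1$ mantissa bits. Scales have three mantissa bits. With $j$ and $k$ integers, the two grids are

$$\mathcal G_p=\{\pm j2^{k-p}:0\le j<2^{p+1},\ 0\le k\le2\},$$

$$\mathcal S_w=\{j2^k:8\le j\le15\}\cap[2^{-w},2^M].$$

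Thus $\mathcal G_1$ is FP4. The codebook $\mathcal C_{p,w}$ consists of the vectors whose blocks have the form $sv$, with $s\in\mathcal S_w$ and $v\in\mathcal G_p^{16}$.

Weights are normalized to have magnitude about one, and we call the integer $w\ge0$ the *sweep depth*. In asymptotic statements, $p\le\log^2d$ and $w\le M=K(p+\log d)$, where $K$ is any sufficiently large constant. Hence

$$\log|\mathcal C_{p,w}|\le pd+O(d\log\log d).\tag{1}$$

We set the global scale to one except in Lemma 4.3. An arbitrary FP32 global scale adds 24 significant bits to each coordinate, which changes only constants in the lower bounds.

### 3.3 Water-Filling

The water level for a budget of $N>0$ bits is

$$V(N)=\min\Big\{\max_i h_i4^{-b_i}:\ b_i\ge0,\ \sum_ib_i\le N\Big\}.$$

If $j$ eigenvalues exceed $V(N)$, then

$$h_1\cdots h_j=4^NV(N)^j.\tag{2}$$

Comparing volumes in the top $j$ eigendirections shows that every codebook of size $2^N$ has loss at least $dV(N)$ on some $x$ with $\|x\|^2\le d$.

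The **integer water level** $V_p(N)$ is the same minimum with

$$b_i\in\{0,p,2p,\dots\},$$

and with $b_i$ constant on each group of 16 consecutive indices. We write $\hat h_i$ for the largest eigenvalue in the group containing $i$.

## 4 Method

### 4.1 Block Scale Optimization

For nonzero $z\in\mathbb R^{16}$, round $\|z\|_\infty/6$ down to three mantissa bits. Take the eleven scales at offsets $-3,\dots,7$ from this value, as in ScaleSweep, and raise any that are below $2^{-w}$ to $2^{-w}$. Let $Q(z)$ be the closest reconstruction using these scales, and set $Q(0)=0$.

We ignore the upper limit $2^M$ while sweeping. A nonzero block with scale $s$ has norm at least $2^{-p}s$, so a polynomial bound on $\|q\|$ will ensure $q\in\mathcal C_{p,w}$.

**Lemma 4.1.** *For every $z$, we have $\|Q(z)-z\|^2\le\varepsilon^2\|z\|^2+\varphi$, where*

$$(\varepsilon^2,\varphi)=\begin{cases}(1/26,\ 4^{-w}),&p=1,\\ (\tfrac94\,4^{-p},\ 64\cdot4^{-p-w}),&p\ge2.\end{cases}$$

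Set $\omega=\varepsilon^2/(1-\varepsilon^2)$. Then $\omega\le3\cdot4^{-p}$, and $\omega=1/25$ for FP4.

### 4.2 Optimization Objective

Rounding error grows with the norm of a block. We therefore charge each block a ridge penalty that pays for its own error. Fix $\lambda_0>0$, put $P_0=H$, and for $k=1,\dots,B$ define

$$S_k=E_k^TP_{k-1}E_k,\qquad a_k=\|S_k\|,\qquad\lambda_k=\omega a_k+\lambda_0,$$

$$P_k=P_{k-1}-P_{k-1}E_k(S_k+\lambda_kI)^{-1}E_k^TP_{k-1}.\tag{3}$$

Completing the square one block at a time gives

$$\rho^TP_k\rho=\min_z\Big\{(\rho-z)^TH(\rho-z)+\sum_{j=1}^k\lambda_j\|z_{(j)}\|^2\Big\},\tag{4}$$

where $z$ is supported on the first $k$ blocks. In particular, $0\preceq P_k\preceq P_{k-1}$. Define

$$\Phi(x)=x^TP_Bx,\qquad T=\sum_{k=1}^B(a_k+\lambda_0).$$

### 4.3 RidgeSweep

Start with $\rho_B=x$. For $k=B,\dots,1$, compute

$$y_k=(S_k+\lambda_kI)^{-1}E_k^TP_{k-1}\rho_k,\qquad q_{(k)}=Q\Big(\frac{y_k}{1-\varepsilon^2}\Big),\qquad\rho_{k-1}=\rho_k-E_kq_{(k)}.$$

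The recursion (3) costs $O(d^3)$ operations per layer. Each column then costs $O(d^2)$ operations, including eleven candidate evaluations per block.

**Lemma 4.2.** *For every $H$ and $x$, the output satisfies*

$$\mathcal L(q)+(1-\varepsilon^2)\lambda_0\|q\|^2\le\Phi(x)+\varphi T.$$

**Global scale selection.** The bound on $\|q\|$ is strong enough to fit the actual E4M3 range.

**Lemma 4.3.** *Let $p=1$, $d\le10^7$ and $\lambda_0=10^{-8}\operatorname{tr}H$. Let $\Phi^*>0$ be the maximum of $\Phi$ over the columns of a weight matrix. Choose the global scale so that the smallest normal E4M3 scale decodes to $\sigma$, where $0.009\,\Phi^*\le\sigma^2T\le0.01\,\Phi^*$. Run RidgeSweep with smallest scale $\sigma$. Then every output column is representable in NVFP4 and satisfies $\mathcal L(q)\le\Phi(x)+0.01\,\Phi^*$.*

**Size of the penalties.** A determinant bound limits how many penalties can be large.

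**Lemma 4.4.** *Write $H=U^T\operatorname{diag}(h)U$ with $U$ orthogonal. Let $J$ be a set of blocks with $\lambda_k\ge t>0$ for all $k\in J$, and let $U_{i,J}$ be row $i$ restricted to these blocks. Then*

$$\prod_{k\in J}\det(I+S_k/\lambda_k)\le\prod_{i=1}^d\big(1+h_i\|U_{i,J}\|^2/t\big).$$

Appendix B contains the proofs of these lemmas and of the theorems below.

## 5 Analysis

### 5.1 Setup

**Model.** The spectrum is deterministic, and $H=U^T\operatorname{diag}(h)U$ with $U$ Haar orthogonal. This is the distribution of any fixed Hessian after a uniformly random rotation. The weights $x\sim N(0,I_d)$ are independent of $U$. The bounds for RidgeSweep hold more strongly: with high probability over $U$, they hold for all $x$ with $\|x\|^2\le2d$.

An *efficient encoder* is a randomized polynomial-time algorithm that receives $(h,U,x)$ and returns a vector in $\mathcal C_{p,w}$. Real numbers are handled to polynomially many bits.

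**Assumption (LWE).** *Let $\chi_n$ be $N(0,n)$ rounded to the nearest integer, and let $m=m(n)$ be prime with $n^2\le m\le2^{\log^3n}$. Draw $s\sim\chi_n^n$. Polynomial-size circuits have negligible advantage in distinguishing polynomially many samples $(a,\langle a,s\rangle+e\bmod m)$ from uniform samples. Here $a$ is uniform in $\mathbb Z_m^n$ and $e\sim\chi_n$.*

This is the standard normal form of LWE (Applebaum et al., 2009). It is supported by reductions from worst-case lattice problems (Regev, 2009; Peikert et al., 2017). When $p=O(\log d)$, and in particular for FP4, we use only polynomial moduli.

### 5.2 Results

**Theorem 5.1 (integer water-filling).** *Fix an integer $L\ge1$ and $0<\eta\le1/8$, and put $n=\lceil d^\eta\rceil$. Suppose that*

$$h_{\lceil d/L\rceil}\ge4^{-Lp}h_1.\tag{5}$$

*There is a constant $C=C(L,\eta)$ for which each of the following holds with high probability.*

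*(a) RidgeSweep with $\lambda_0=V_p(pd)+h_14^{-p-w}$ returns $q\in\mathcal C_{p,w}$ with*

$$\mathcal L(q)\le d^C\big(V_p(pd)+h_14^{-p-w}\big).$$

*(b) Under LWE, the output of any efficient encoder satisfies both*

$$\mathcal L(q)\ge d^{-C}\,V_p\big((1+\eta)pd\big),\tag{6}$$

$$\mathcal L(q)\ge d^{-1-7\eta}\,h_{n+1}\,4^{-p-w}.\tag{7}$$

*Inequality (7) does not require (5).*

*(c) At every depth $w$,*

$$d^{-C}V(pd)\le\min_{q\in\mathcal C_{p,w}}\mathcal L(q)\le d^CV(pd).$$

Suppose the spectrum is constant on a fixed number $m_0$ of equal intervals, with $16m_0\mid d$. The cheapest integer allocation reaching any given level costs a multiple of $pd/m_0$. For $\eta<1/m_0$, we therefore have $V_p((1+\eta)pd)=V_p(pd)$. Also $h_{n+1}=h_1$ for large $d$. So (a) and (b) match, and the optimal efficient loss is

$$d^{\pm O(1)}\big(V_p(pd)+h_14^{-p-w}\big).$$

The gap to exhaustive search also occurs at full rank. If half of the eigenvalues equal $1$ and half equal $4^{-p}$, then $V_p(pd)=4^{-p}$, while $V(pd)=4^{-3p/2}$.

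The integer constraint arises because a floating-point number can be adjusted only within a range of about $p$ binary positions. To control $r$ eigendirections at a given position, an efficient encoder needs about $r$ weights that are adjustable there. Positions well over $p$ apart need different weights. The proof of (6) uses only the number of significant bits, so it holds even if each weight has its own exponent.

**FP4 elements.** At $p=1$, the polynomial factor in Theorem 5.1 is too coarse. The next bound removes it from the main term and needs no condition on the spectrum.

**Theorem 5.2.** *Let $p=1$, and fix $0<R<\frac12\log26\approx2.35$. With high probability, RidgeSweep with $\lambda_0=V(Rd)+4^{-w}h_1/d^2$ returns $q\in\mathcal C_{1,w}$ with*

$$\mathcal L(q)\le C_R\Big(d\,V(Rd)+4^{-w}\,\frac{\log^2d}{d}\Big(\sum_i\sqrt{h_i}\Big)^2\Big).$$

By Section 3.3, $dV(Rd)$ is a worst-case lower bound for every code with $R$ bits per weight, even a code designed for this Hessian. The second term has the form of the incoherence bound of Chee et al. (2023). Here it falls by a factor of four with every binade of sweep depth.

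**Scale sweep range.** For power laws, both terms are necessary.

**Theorem 5.3.** *Let $p=1$ and $h_i=i^{-\beta}$, with $\beta>0$ fixed. With high probability, RidgeSweep achieves*

$$\mathcal L(q)\le C_\beta(\log d)^4\big(d^{1-\beta}+4^{-w}/d\big).$$

*Under LWE, for every fixed $\gamma>0$, every efficient encoder has, with high probability,*

$$\mathcal L(q)\ge d^{-\gamma}\big(d^{1-\beta}+4^{-w}/d\big).$$

The smallest depth that achieves the optimal loss $d^{1-\beta+o(1)}$ is thus

$$w^*=\big(\max\{0,\ \beta/2-1\}+o(1)\big)\log d.$$

A Gaussian block has maximum magnitude below $u$ with probability at most $u^{16}$. With high probability, all block maxima therefore exceed $d^{-1/16}/\log d$. Any fixed window around the AbsMax scales of the original weights then has depth at most $(1/16+o(1))\log d$.

Such an initialization has loss at least $d^{-9/8-o(1)}$, whichever efficient rounding method follows it. This is polynomially worse than RidgeSweep when $\beta>17/8$. For $\beta\le2$, extra depth does not improve the exponent.

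## 6 Conclusion

For the full layer loss, block scales let an efficient encoder assign whole words to the important directions of the Hessian. RidgeSweep makes this assignment through a ridge recursion and a constant number of candidates per block. Under LWE, the resulting integer water-filling exponent is optimal at high precision. For FP4 with power-law spectra, the decay rate determines how far below AbsMax the scales must reach.

## Limitations

The computational lower bounds assume LWE and use Gaussian weights. Theorem 5.1 resolves the integer constraint only when $p$ is large compared with $\log d$. For general spectra, its two sides differ by the slack $\eta$.

The three theorems use Haar rotations and $O(p+\log d)$ binades of scale, which eventually exceeds the E4M3 range. Lemma 4.3 covers the exact hardware format without rotation, but gives only an upper bound. Constants are not optimized. We report no experiments, and we do not analyze activation quantization or downstream accuracy.

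## Appendix A Standard Facts

Write $U_{[r]}$ for the first $r$ rows of $U$. A further subscript $I$ restricts the columns to the set $I$.

**(F1)** Let $\Gamma$ be a standard Gaussian $r\times d$ matrix with $r\le d$. Then $\Pr(\|\Gamma\|>3\sqrt d)\le e^{-d/2}$ (Davidson and Szarek, 2001), and $(\Gamma\Gamma^T)^{-1/2}\Gamma$ is distributed as $U_{[r]}$. For a square $r\times r$ Gaussian matrix, $\Pr(\|\Gamma^{-1}\|>u)\le2.35\sqrt r/u$ (Sankar et al., 2006), and Gram–Schmidt on its rows gives a Haar matrix.

**(F2)** With high probability, every entry of $U$ has square at most $8\ln d/d$. If $u,u'$ is a uniform orthonormal pair in $\mathbb R^D$ and $A$ is symmetric, then $\operatorname{Var}(u^TAu)$ and $\mathbb E(u^TAu')^2$ are both at most $2\operatorname{tr}(A^2)/D^2$.

**(F3)** For $\xi\sim N(0,I_j)$, any center $c$ and positive $h_1,\dots,h_j$, bounding the density by its maximum gives

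$$\Pr\Big(\sum_{i\le j}h_i(\xi_i-c_i)^2\le\ell\Big)\le(e\ell/j)^{j/2}(h_1\cdots h_j)^{-1/2}.$$

**(F4)** The covering radius of a lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero dual vector, is at most $d/2$ (Banaszczyk, 1993).

## Appendix B Proofs

### B.1 Proof of Lemma 4.1

Put $\sigma=2^{-w}$. Let $s_0\le\|z\|_\infty/6<s_1$ be the scales at offsets $0$ and $1$, before they are raised. Then $s_1\le\frac98s_0$.

For $p\ge2$, use $s=\max(\sigma,s_1)$. Every coordinate has error at most $2^{1-p}s$, and $s_1\le\frac3{16}\|z\|$. The squared error is therefore at most $64\cdot4^{-p}(\sigma^2+\frac9{256}\|z\|^2)$.

For $p=1$, define $f(y)=\operatorname{dist}(y,\mathcal G_1)^2-y^2/26$. On $[0,2]$ we have $f\le1/16$. The function is convex on each rounding cell. Checking the points $2.5$, $3.5$, $5$ and $6.4$ therefore gives $f\le1/16$ on all of $[0,6.4]$. On $[5.6,6.4]$, we have $f\le0.16-5.6^2/26<-1$.

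If $\|z\|_\infty\ge6\sigma$, both $s_0$ and $s_1$ are available. One of them, say $s$, puts $\|z\|_\infty/s$ in $[5.6,6.4]$. Then $\sum_if(|z_i|/s)\le15/16-1<0$. Otherwise $s=\sigma$ is a candidate, and $\sum_if(|z_i|/s)\le1$. Multiplying by $s^2$ proves the claim in both cases. ∎

### B.2 Proof of Lemma 4.2

Write $v=q_{(k)}$ and $z=y_k/(1-\varepsilon^2)$. Completing the square gives

$$\rho_{k-1}^TP_{k-1}\rho_{k-1}+\lambda_k\|v\|^2=\rho_k^TP_k\rho_k+(v-y_k)^T(S_k+\lambda_kI)(v-y_k).$$

By expansion and Lemma 4.1,

$$\|v-y_k\|^2-\varepsilon^2\|v\|^2=(1-\varepsilon^2)\big(\|v-z\|^2-\varepsilon^2\|z\|^2\big)\le(1-\varepsilon^2)\varphi.$$

The definition of $\lambda_k$ gives

$$\varepsilon^2(a_k+\lambda_k)=\lambda_k-(1-\varepsilon^2)\lambda_0,\qquad(1-\varepsilon^2)(a_k+\lambda_k)\le a_k+\lambda_0.$$

Since $\|S_k+\lambda_kI\|=a_k+\lambda_k$, we obtain

$$\rho_{k-1}^TP_{k-1}\rho_{k-1}+(1-\varepsilon^2)\lambda_0\|v\|^2\le\rho_k^TP_k\rho_k+\varphi(a_k+\lambda_0).$$

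Sum over $k$, using $\rho_0=x-q$ and $\rho_B=x$. ∎

### B.3 Proof of Lemma 4.3

By homogeneity, Lemma 4.2 applies with $\varphi=\sigma^2$. This gives the loss bound. Since $\sum_ka_k\le\operatorname{tr}H$, we have $T\le1.01\cdot10^8\lambda_0$. Thus

$$\|q\|^2\le\frac{26}{25}\cdot\frac{113\,\sigma^2T}{\lambda_0}<1.2\cdot10^{10}\sigma^2<(4\cdot28672\,\sigma)^2.$$

We now use the halving argument of Lin and Wan. If a block has scale at least $2\sigma$ and no element of magnitude 4 or 6, halve its scale and double its elements. The decoded block is unchanged. After repeating this, each scale is at most $\max(2\sigma,\|q\|/4)<28672\,\sigma$. Since $448/2^{-6}=28672$, all scales are normal E4M3 values. ∎

### B.4 Proof of Lemma 4.4

Let $\Lambda=\operatorname{diag}(\lambda_kI_{16})_{k\in J}$. Eliminate the blocks of $H_{JJ}+\Lambda$ in increasing order, and write the pivots as $S_k'+\lambda_kI$.

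The form $v^TS_k'v$ is the minimum in (4) for $\rho=E_kv$, with $z$ restricted to the earlier blocks in $J$. The form $v^TS_kv$ allows all earlier blocks. Hence $S_k\preceq S_k'$, and

$$\prod_{k\in J}\det(I+S_k/\lambda_k)\le\det(I+\Lambda^{-1}H_{JJ})\le\det(I+H_{JJ}/t).$$

Let $X$ consist of the columns of $\operatorname{diag}(\sqrt h)U$ in the blocks $J$. The last determinant equals $\det(I+XX^T/t)$. Hadamard's inequality finishes the proof. ∎

### B.5 Proof of Theorem 5.1(a)

With a budget of $N\le2pd$ bits, one of the first $\lceil d/L\rceil$ indices receives at most $2Lp$ bits. So (5) implies

$$V_p(N)\ge V(N)\ge4^{-3Lp}h_1\qquad(N\le2pd).\tag{8}$$

Put $\tau=V_p(pd)$, and let $r_j=\#\{i:\hat h_i>\tau4^{p(j-1)}\}$ for $1\le j\le3L$. Each index counted by $r_j$ needs at least $jp$ bits to reach level $\tau$. Hence $\sum_jr_j\le d$.

Each $r_j$ is a multiple of 16. Starting at the first block, lay out consecutive coordinate sets $I_{3L},\dots,I_1$ of sizes $r_{3L},\dots,r_1$. By (F1), with high probability each nonempty square matrix $U_{[r_j],I_j}$ has an inverse of norm at most $3d^{3/2}\le d^2-1$.

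Let $\pi_j$ be the norm of the matrix in recursion (3) just before $I_j$ is processed, and let $\pi_0$ be its norm after $I_1$. Then $\pi_{3L}=h_1\le\tau4^{3Lp}$. Every penalty on $I_j$ is at most $\omega\pi_j+\lambda_0$.

Given a unit vector $\rho$, choose $z$ supported on $I_j$ with $U_{[r_j]}(\rho-z)=0$ and $\|z\|\le d^2-1$. Take $z=0$ if $r_j=0$. All remaining eigenvalues are at most $\tau4^{p(j-1)}$, so (4) gives

$$\pi_{j-1}\le d^4\big(\tau4^{p(j-1)}+3\cdot4^{-p}\pi_j+\lambda_0\big).$$

Since $\tau\le\lambda_0$, downward induction yields $\pi_j\le(5d^4)^{3L-j}4^{pj}\lambda_0$. Thus $\Phi(x)\le(5d^4)^{3L}\lambda_0\|x\|^2$. Also,

$$\varphi T\le64\cdot4^{-p-w}B(h_1+\lambda_0)\le8d\lambda_0.$$

Lemma 4.2 now gives $\mathcal L(q)\le d^C\lambda_0$ and $\|q\|\le d^C$. ∎

### B.6 Proof of Theorem 5.1(b)

We first show that a few free coordinates cannot bring many integer linear forms close to a grid.

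**Lemma B.1.** *Let $Z\in\mathbb Z^{r\times d}$ have entries of magnitude at most $d$, and suppose $ZZ^T\succeq t^2I$ with $t>0$. Let $0\le a\le r$ be an integer, let $0<\delta<1$, and let $x\sim N(0,I_d)$. Consider the event that*

$$\operatorname{dist}_\infty(Zx-Zv,\ t\mathbb Z^r)\le\delta t$$

*for some $v\in\mathbb R^d$ with at most $a$ nonzero coordinates. Its probability is at most $(2d^3/\delta)^a(8\delta)^r$.*

*Proof.* There are at most $d^a$ sets of $a$ coordinates. Since $Z$ is integral, only $v$ modulo $t$ matters. Round each free coordinate to a grid of spacing $\delta t/d^2$, which has at most $2d^2/\delta$ points modulo $t$. This changes $Zv$ by at most $\delta t$ in each entry.

The vector $Zx/t$ is distributed as a standard Gaussian plus an independent vector. A standard Gaussian reduced modulo one has density at most $1+1/\sqrt{2\pi}<2$. For each fixed grid vector, distance at most $2\delta t$ therefore has probability at most $(8\delta)^r$. Take a union bound. ∎

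**Hiding an integer matrix in the rotation.** Let $m$ be a prime with $\log m=\Theta(p+\log d)$, where the constant is sufficiently large. Draw $A$ uniformly from $\mathbb Z_m^{n\times d}$. Draw $G\in\mathbb Z^{(d-n)\times n}$ and $G'\in\mathbb Z^{(d-n)\times d}$ with independent entries from $\chi_n$. Call

$$F=\begin{pmatrix}A\\GA+G'\end{pmatrix}\bmod m$$

the *planted* matrix. Applying LWE to one row at a time shows that $F$ is computationally indistinguishable from a uniform matrix.

From either kind of $F$, build a real matrix $Y$ as follows. Put $\nu=\ln d$. Independently for each entry, add a uniform number in $[0,1)$ and divide by $m$. Then sample $N(0,\nu^2)$ conditioned to agree with the result modulo one. Obtain $U$ by Gram–Schmidt on the rows of $Y$.

The density of $N(0,\nu^2)$ modulo one is $1+O(e^{-2\pi^2\nu^2})$. If $F$ is uniform, then $Y$ is within $o(1)$ in total variation of a Gaussian matrix, and $U$ is equally close to Haar. By (F1), with high probability,

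$$\max_{ij}|Y_{ij}|\le\nu^2,\qquad\|Y\|\le3\nu\sqrt d,\qquad\|Y^{-1}\|\le d/2.\tag{9}$$

Consider the test that draws $x$ and runs the encoder on $(h,U,x)$. It accepts if (9) holds, $\|x\|^2\le2d$, and the output violates (6) or (7). For uniform $F$, its acceptance probability is within $o(1)$ of the probability that the encoder violates the theorem. By LWE, it suffices to show that the test accepts a planted $F$ with probability $o(1)$. We do this by showing that no violating codeword exists.

With high probability, all entries of $G$ and $G'$ have magnitude at most $n$. Fix such matrices and a $Y$ satisfying (9). Put $D=(-G\ \ I)$. Since $DF\equiv G'\pmod m$,

$$DY=Z+\Delta,\qquad Z\text{ integral},\qquad\max_{ij}|\Delta_{ij}|\le3n^2/m.$$

For large $d$, the entries of $Z$ have magnitude at most $(n^2+1)\nu^2+1\le d$. Since $DD^T\succeq I$, the smallest singular value of $Z$ is at least $2/d-\|\Delta\|\ge1/d$.

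Row $i$ of $DY$ lies in the span of the first $n+i$ rows of $U$. Its norm is at most $2n^{3/2}\cdot3\nu\sqrt d\le n^2\sqrt d$. Whenever $h_{n+i}>0$, every codeword therefore satisfies

$$|(Z(x-q))_i|\le n^2\sqrt{d\,\mathcal L(q)/h_{n+i}}+\zeta,\qquad\zeta=\frac{3n^2d(2+2^{M+3})}{m}.\tag{10}$$

All tolerances below are at least $2^{-O(p+\log d)}$ and do not depend on $m$. We choose $m$ so that $\zeta$ is less than half of each.

**The depth bound.** Every codeword lies in $t\mathbb Z^d$, where $t=2^{-p-w-3}$. The first row of $Z$ is a nonzero integer vector, so its norm is at least $1\ge t$.

Apply Lemma B.1 to this row with $a=0$ and $\delta=1/n$. Except with probability $8/n$, all codewords have $|(Z(x-q))_1|>t/n$. Then (10) gives

$$\mathcal L(q)\ge\frac{h_{n+1}t^2}{4n^6d}.$$

This implies (7) for large $d$, without using (5).

**The integer allocation.** Put $\tau=V_p((1+\eta)pd)$, and define

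$$r_j=\#\{i:\hat h_i\ge\tau4^{pj}\}\qquad(j\ge0).$$

By (8), $r_j=0$ for $j>3L$. Moreover, $\sum_jr_j>(1+\eta)d$. Otherwise we could give each index $p$ bits for every $j$ that counts it, and reach a level strictly below $\tau$ within the budget.

Let $r_j'=\max(r_j-n-15,0)$. For large $d$,

$$\sum_{j=0}^{3L}r_j'>(1+\eta/2)d,\qquad h_{n+i}\ge\tau4^{pj}\quad(1\le i\le r_j').\tag{11}$$

Choose

$$\delta=d^{-12/\eta},\qquad c=\lceil\log(64d^2/\delta)\rceil,\qquad t_j=2^{-pj-(j+1)c}\le1/d.$$

For each $j$ with $r_j'\ge1$, apply Lemma B.1 to $Z_{[r_j']}$ with $t=t_j$ and $a=\lfloor(1-\eta/3)r_j'\rfloor$. Each event has probability at most

$$(16d^3\delta^{\eta/3})^{r_j'}\le16/d.$$

With high probability, none of these events occurs.

Suppose now that a codeword has $\mathcal L(q)<d^{-C}\tau$. For a sufficiently large $C=C(L,\eta)$, equations (10) and (11) give

$$\|Z_{[r_j']}(x-q)\|_\infty\le\delta t_j/2\qquad\text{whenever }r_j'\ge1.\tag{12}$$

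Call coordinate $i$ *active at level $j$* if $q_i\notin t_j\mathbb Z$ and $|q_i|>\delta t_j/(2d^2)$. Each $q_i$ is an integer of magnitude below $2^{p+5}$ times a power of two. If $q_i\notin t_j\mathbb Z$, that power of two is below $t_j$. Hence an active coordinate satisfies

$$\frac{\delta t_j}{2d^2}<|q_i|<2^{p+5}t_j.$$

The choice of $c$ makes these intervals disjoint, so each coordinate is active at no more than one level. By (11), some level $j$ with $r_j'\ge1$ has at most $r_j'/(1+\eta/2)\le(1-\eta/3)r_j'$ active coordinates.

At this level, split $q=v+v'+v''$. Here $v$ contains the active coordinates, $v'\in t_j\mathbb Z^d$, and $\|v''\|_\infty\le\delta t_j/(2d^2)$. Then $Zv'$ has entries in $t_j\mathbb Z$, and $\|Zv''\|_\infty\le\delta t_j/2$. Together with (12), this shows that $v$ realizes one of the excluded events. The contradiction proves (6). ∎

### B.7 Proof of Theorem 5.1(c)

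Let $pd/2\le N\le pd$. By (8), the optimal allocation gives no index more than $3Lp$ bits. The number $j$ in (2) is therefore at least $d/(6L)$. Taking a geometric mean over these $j$ indices gives, for $N'\ge N$,

$$V(N')\ge4^{-6L(N'-N)/d}\,V(N).\tag{13}$$

**Lower bound.** By (1), the codebook has at most $2^{N'}$ words, where $N'=pd+d\log d$. Apply (F3) and (2) at budget $N'$, and take a union bound over codewords. The probability that some codeword has loss at most $V(N')/d$ is at most $\sqrt{e/d}$. Now use (13) with $N=pd$.

**Upper bound.** If $p\le2\log(4d)$, then $q=0$ suffices by (8). Otherwise put

$$N=pd-d\log(4d),\qquad\tau=V(N),\qquad h_i'=\max(h_i,\tau).$$

Let $s$ be a power of two in $[d,2d]$. By (2), the lattice $s2^{-p}\operatorname{diag}(\sqrt{h'})U\mathbb Z^d$ has determinant $(s\sqrt\tau/(4d))^d$.

Rescale it to determinant one. Its dual is then $WU\mathbb Z^d$, where $W$ is diagonal, $\det W=1$, and $\|W^{-1}\|\le2^{3Lp}$ by (8).

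The ellipsoid $\{y:\|Wy\|\le1/8\}$ has the volume of a ball of radius $1/8$. It also contains the segment from the origin to each of its points. For a nonzero integer vector $v$, this implies

$$\Pr(\|WUv\|\le1/8)\le(8\|v\|)^{-d}.$$

The probability is zero if $\|v\|>2^{3Lp}$. At most $2^{(k+2)d}$ integer vectors have $2^k\le\|v\|<2^{k+1}$. Thus a nonzero dual vector of length at most $1/8$ exists with probability at most $(3Lp+1)2^{-d}$.

By (F4), with high probability the original lattice has covering radius at most $s\sqrt\tau$. So some $q\in s2^{-p}\mathbb Z^d$ satisfies $\sum_ih_i'(U(x-q))_i^2\le s^2\tau$. This gives $\mathcal L(q)\le4d^2\tau$ and $\|x-q\|\le s$.

When $\|x\|^2\le2d$, it follows that $\|q\|_\infty\le2s$. Hence $q/s\in\mathcal G_p^d$, and $q$ is a codeword with common scale $s$. Finally, (13) gives $\tau\le(4d)^{12L}V(pd)$. ∎

### B.8 Proof of Theorem 5.2

Write $V=V(Rd)$ and $\Theta=\sum_i\sqrt{h_i}$. Here $\omega=1/25$, and $h_1/\lambda_0\le d^24^w=d^{O(1)}$.

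**Bounding $T$.** Let $t$ be the $j$-th largest of $\lambda_1,\dots,\lambda_B$. If $t\ge2\lambda_0$, then each of the $j$ largest penalties has $a_k/\lambda_k\ge25/2$. Lemma 4.4, (F2) and the inequality $\ln(1+u)\le\sqrt u$ give

$$j\le j\ln13.5\le\Theta\sqrt{\frac{128j\ln d}{dt}}.$$

In all cases, $t\le2\lambda_0+128\Theta^2\ln d/(dj)$. Since $a_k\le25\lambda_k$, summing over $j$ gives

$$T\le C\big(d\lambda_0+\Theta^2\log^2d/d\big).\tag{14}$$

**Most pivots are nearly scalar.** Since $4^R<26$, we can fix $\delta\in(0,1/10)$ with

$$(1-3\delta)\ln\big(1+25(1-\delta)^2\big)>2R\ln2+\delta.\tag{15}$$

Call block $k$ *round* if $S_k\succeq(1-\delta)a_kI$. Let $A_k$ be the principal submatrix of $P_{k-1}$ on blocks $k,\dots,B$, and put $\theta_k=\operatorname{tr}A_k$. These traces are nonincreasing. We claim that, with high probability, at most $\delta B$ blocks with $\theta_k\ge d\lambda_0$ fail to be round.

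Condition on the first $k-1$ column blocks of $U$, and suppose $\theta_k\ge d\lambda_0$. Let $D$ be the dimension of $A_k$. The first $k-1$ steps of (3) commute with rotations of the remaining coordinates. So $A_k$ has a fixed spectrum and a uniformly random eigenbasis, and $S_k$ is its leading $16\times16$ block. Put $\gamma=d^{-1/4}$.

If $\|A_k\|\le\gamma\theta_k$, then (F2) gives

$$\mathbb E\|S_k-(\theta_k/D)I\|_F^2\le512\gamma(\theta_k/D)^2.$$

The block then fails to be round with probability at most $2048\gamma/\delta^2$.

If $\|A_k\|>\gamma\theta_k$, take a uniformly distributed top unit eigenvector. By (F2) and Chebyshev's inequality, its first 16 coordinates have squared norm at least $1/D$, except with probability $32/225$. By Markov's inequality, $\operatorname{tr}S_k\le64\theta_k/D$, except with probability $1/4$.

Both events hold with probability at least $1/2$. When they do, $a_k+\lambda_k\le129\theta_k/D$, and taking the trace of (3) over the remaining blocks gives

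$$\theta_{k+1}\le\theta_k-\frac{\gamma^2\theta_k^2/D}{a_k+\lambda_k}\le\Big(1-\frac{\gamma^2}{129}\Big)\theta_k.$$

Since $\theta_1\le dh_1$, only $O(\gamma^{-2}\log d)$ such decreases can occur before the trace falls below $d\lambda_0$. The expected number of steps in this second case is at most twice that bound. The two cases contribute $O(d^{3/4})$ non-round blocks in expectation, and Markov's inequality proves the claim.

**A fixed fraction of the penalties are small.** Let $t=\lambda_0/\delta$ and $J=\{k:\lambda_k\ge t\}$. For $k\in J$, we have $a_k/\lambda_k\ge25(1-\delta)$. Each round block in $J$ therefore contributes at least $16\ln(1+25(1-\delta)^2)$ to the logarithm of the left side in Lemma 4.4.

Since $1+h_i/t\le\max(1,h_i/V)(1+V/t)$, equation (2) bounds the logarithm of the right side by $(2R\ln2+\delta)d$. By (15), $J$ contains at most $(1-3\delta)B$ round blocks.

The blocks with $\theta_k<d\lambda_0$ form a final segment, on which $\sum a_k<d\lambda_0$. Each block in $J$ has $a_k\ge16\lambda_0/\delta$. So this segment contains at most $\delta B$ blocks of $J$. Adding the three counts gives $|J|\le(1-\delta)B$.

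**The other blocks control the leading directions.** Put $r=\lfloor\delta d/2\rfloor$ and $N=\lceil\delta d\rceil$. We claim that, with high probability, $U_{[r],I}$ has smallest singular value at least $c/3$ for every set $I$ of $N$ columns, where $c=c(\delta)>0$.

By (F1), it suffices to bound the smallest singular value of every $\Gamma_I$ below by $c\sqrt d$, on the event $\|\Gamma\|\le3\sqrt d$. Take a $(c/3)$-net of the unit sphere in $\mathbb R^r$, of size at most $(9/c)^r$. A failure gives a net vector $v$ with $\|\Gamma_I^Tv\|\le2c\sqrt d$. By (F3), the total failure probability is at most

$$2^d(9/c)^{N/2}(4c/\sqrt\delta)^N=2^d\big(12\sqrt{c/\delta}\big)^N.$$

This is $o(1)$ for small enough $c$.

There are at least $N$ coordinates outside the blocks $J$. For every $x$, we can therefore find $z$ supported outside $J$ with $U_{[r]}z=U_{[r]}x$ and $\|z\|\le3\|x\|/c$. Using this $z$ in (4) gives

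$$\Phi(x)\le C_R(h_{r+1}+t)\|x\|^2.$$

One of the first $r+1$ indices receives at most $2R/\delta$ bits, so $h_{r+1}\le4^{2R/\delta}V$. Hence $\Phi(x)\le C_Rd\lambda_0$.

Lemma 4.2, (14) and $h_1\le\Theta^2$ now give the stated loss. Since $\Theta^2\le d^2h_1$, they also give $\|q\|^2\le C_Rd^3\log^2d$. Thus $q\in\mathcal C_{1,w}$. ∎

### B.9 Proof of Theorem 5.3

Give $b_i=(\beta/2)\log(cd/i)$ bits to each index $i\le cd$, and none to the others. The total is at most $(\beta/2)cd\log e$, which is at most $d$ for small $c=c(\beta)$. Therefore $V(d)\le(cd)^{-\beta}$. Also,

$$\frac1d\Big(\sum_ii^{-\beta/2}\Big)^2\le C_\beta\log^2d\,\big(d^{1-\beta}+d^{-1}\big).$$

Theorem 5.2 with $R=1$ gives the upper bound.

For the lower bound, apply (F3) with $j=d$ and unit weights, and take a union bound using (1). With high probability, every codeword has $\|x-q\|^2\ge d/(\log d)^{O(1)}$. Since $h_d=d^{-\beta}$, this gives $\mathcal L(q)\ge d^{1-\beta-o(1)}$.

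Inequality (7) gives $\mathcal L(q)\ge4^{-w}d^{-1-(7+\beta)\eta-o(1)}$ for the output of any efficient encoder. Choose $\eta$ so that $(7+\beta)\eta<\gamma$, and average the two bounds. ∎
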